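# Single-shape partition polytopes through nearest points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribute $n$ real numbers, not necessarily distinct, among $p$ labeled parts of prescribed positive sizes, and record the vector of part sums. Gao, Hwang, Li and Rothblum determined the linear inequalities, the vertices and the face lattice of the convex hull of these vectors. We give short, self-contained proofs of their descriptions. The inequalities follow from a single exchange of two elements, applied at a nearest point of the polytope. The minimal chain that labels a face is read off from the point of that face nearest to the origin in a weighted norm.

**Key words.** partitions – polytopes – face lattice – nearest points – majorization

## 1. Introduction

Suppose that the elements of $N=\{1,\dots,n\}$ carry real attributes $\theta^1\le\dots\le\theta^n$ and are to be divided into $p$ parts of positive sizes $n_1,\dots,n_p$. Each such partition $\pi$ gives a vector $\theta_\pi\in R^p$, which lists the attribute totals of the parts. The convex hull $P$ of these vectors is a *single-shape partition polytope*. Our purpose is to simplify the proofs of the main results of Gao, Hwang, Li and Rothblum [5] about $P$.

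The first result (Theorem 1 here and in [5]) states that $P$ is the solution set of

$$\sum_{j\in I}x_j\ \ge\ \theta^1+\dots+\theta^{n_I}\qquad\text{for }\emptyset\subset I\subset\{1,\dots,p\},\tag{1}$$

$$\sum_{j=1}^p x_j\ =\ \theta^1+\dots+\theta^n,\tag{2}$$

where $n_I=\sum_{j\in I}n_j$, and that the vertices of $P$ come from the consecutive partitions. The proof in [5] takes seven lemmas, built on supermodularity and the uncrossing of tight sets.

The simplest earlier proof known to us is the greedy argument of Edmonds [3] (see also Shapley [11], and [1] for an exposition). It separates a supposed solution $x\notin P$ from $P$ by a vector $c$, sorts the coordinates of $c$, and forms the corresponding consecutive partition $\pi$. Summation by parts then expresses $c^T(x-\theta_\pi)$ through $p-1$ of the inequalities (1). The separation theorem is itself usually proved by taking the point of $P$ nearest to $x$. We keep this first step and replace all the others by one exchange of two elements, which uses one inequality of (1). The greedy argument is more general, since it applies to every supermodular right-hand side.

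The second result (Theorem 2 here, Theorem 3 in [5]) identifies the nonempty faces of $P$ with *minimal chains* of subsets of $\{1,\dots,p\}$. Here the saving is larger. The difficulty is that, when attributes are repeated, different chains can describe the same face. The greedy argument produces a chain for each face, but does not show that the minimal one is unique. In [5] uniqueness takes three more lemmas, ending in a long induction that compares two chains. We give a formula instead: if $z$ minimizes $\sum_j x_j^2/n_j$ over the face, then its minimal chain consists of the proper nonempty sublevel sets of the ratios $z_j/n_j$.

Our tools have well-known precedents. Exchange arguments are classical in the theory of rearrangements [7]. Fujishige [4] studied the weighted minimum-norm point of a base polytope and showed that its level sets are tight; that idea lies behind both of our uses of nearest points. Our point $z$ is also an average over the face, and such averages have been used to recognize faces of other symmetric polytopes, for example in [6]. What we contribute is the combination of these ideas into direct proofs. None of the cited results is assumed, apart from two elementary facts on polytopes recalled below.

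Section 2 fixes notation. Section 3 states the results, and Section 4 proves them.

## 2. Preliminaries: partitions, chains and faces

Throughout, $n_1,\dots,n_p$ are positive integers with sum $n$, and $[p]\equiv\{1,\dots,p\}$. The symbol $\subset$ denotes strict inclusion. For $S\subseteq N$, $I\subseteq[p]$ and $x\in R^p$, put

$$\theta(S)\equiv\sum_{i\in S}\theta^i,\qquad x(I)\equiv\sum_{j\in I}x_j,\qquad \theta_{(I)}\equiv\sum_{i=1}^{n_I}\theta^i .$$

We write $e^j$ for the $j$-th unit vector and $e^I\equiv\sum_{j\in I}e^j$.

A *partition* is a list $\pi=(\pi_1,\dots,\pi_p)$ of disjoint subsets of $N$ with $|\pi_j|=n_j$. It is *consecutive* if each part is an interval of integers. We put $\theta_\pi\equiv(\theta(\pi_1),\dots,\theta(\pi_p))$, and $P$ is the convex hull of all the $\theta_\pi$. Every point of $P$ satisfies (2).

A *chain* is a possibly empty family $\mathcal I=\{I_1,\dots,I_k\}$ with

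$$\emptyset\equiv I_0\subset I_1\subset\dots\subset I_k\subset I_{k+1}\equiv[p].$$

Its *blocks*, *segments* and *means* are, for $t=1,\dots,k+1$,

$$B_t\equiv I_t\setminus I_{t-1},\qquad N_t\equiv\{n_{I_{t-1}}+1,\dots,n_{I_t}\},\qquad a_t\equiv\theta(N_t)/|N_t| .$$

The block $B_t$ is *flat* if $\theta^i$ is constant on $N_t$. The chain *represents* the set

$$\begin{aligned}F(\mathcal I)&\equiv\{x\in P: x(I)=\theta_{(I)}\text{ for all }I\in\mathcal I\}\\&=\{x\in P: x(B_t)=\theta(N_t)\text{ for }t=1,\dots,k+1\}.\end{aligned}\tag{3}$$

A partition $\pi$ *fits* $\mathcal I$ if $\bigcup_{j\in B_t}\pi_j=N_t$ for every $t$. Such partitions exist because $|N_t|=\sum_{j\in B_t}n_j$, and their vectors lie in $F(\mathcal I)$.

A chain is *complete* if all its blocks are singletons. Every chain extends to a complete one. Exactly one partition $\pi$ fits a complete chain, and this gives a bijection between complete chains and consecutive partitions. For such a pair, (3) fixes every coordinate, so

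$$F(\mathcal I)=\{\theta_\pi\}.\tag{4}$$

Following [5], a consecutive partition is *consistent with* a chain if its complete chain contains that chain. A chain $\mathcal I$ is *minimal* if deleting any one member changes $F(\mathcal I)$. A minimal chain $\mathcal I'$ *refines* a minimal chain $\mathcal I$ if some chain containing both represents $F(\mathcal I')$.

For $c\in R^p$, the *level chain* $L(c)$ consists of the sets $\{j:c_j>\gamma\}$, $\gamma\in R$, other than $\emptyset$ and $[p]$. The vector $c$ is constant on each block of $L(c)$. Every chain $\mathcal I$ is a level chain, namely that of $\sum_{I\in\mathcal I}e^I$.

The nonempty *faces* of $P$ are the sets of minimizers over $P$ of linear functions, and the *vertices* are the one-point faces. Two standard facts [12, Lecture 2] are used, only in parts (c) and (d) of Theorem 2: a face is the convex hull of the vertices of $P$ that it contains, and a face strictly contained in another has smaller dimension.

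## 3. Statement of main results

Ties among the attributes are allowed everywhere except in Corollary 2.

**Theorem 1 (Inequalities and Vertices).**

(a) *$P$ is the solution set of* (1)–(2).

(b) *The vertices of $P$ are exactly the vectors $\theta_\pi$ with $\pi$ consecutive.*

When every $n_j$ equals 1, part (a) is Rado's theorem on majorization [10]. Our proof includes this case and does not rely on it.

**Theorem 2 (Faces and Minimal Chains).** *The map $\mathcal I\mapsto F(\mathcal I)$ is a bijection from the minimal chains onto the nonempty faces of $P$. Let $F$ be a nonempty face with minimal chain $\mathcal I=\{I_1,\dots,I_k\}$. Then:*

(a) *every chain representing $F$ contains $\mathcal I$;*

(b) *for a nonempty face $F'$, the following are equivalent:*

- (i) *$F'\subseteq F$,*
- (ii) *some chain containing $\mathcal I$ represents $F'$,*
- (iii) *the minimal chain of $F'$ refines $\mathcal I$;*

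(c) *the vertices of $P$ in $F$ are the vectors $\theta_\pi$ with $\pi$ consecutive and consistent with $\mathcal I$, and $F$ is their convex hull;*

(d) *$\dim F\le\dim P-k$;*

(e) *$\mathcal I=L(-z_1/n_1,\dots,-z_p/n_p)$, where $z$ is the unique minimizer of $\sum_jx_j^2/n_j$ over $F$.*

Without part (e), this is Theorem 3 of [5]. Part (e) is the formula from which we obtain uniqueness. For the faces in the case where every $n_j$ equals 1, see also Billera and Sarangarajan [2]. Hwang, Lee and Rothblum [8] extended the description of the face lattice to a wider class of supermodular functions, and the subject is treated in the book [9]. We have not examined the proofs in these three works, and our comparisons are with [5] and with the greedy argument.

*Example 1.* Take the data of [5, Example 4]: sizes $(1,2,3)$ and attributes $(1,1,2,2,2,2)$. The vertex $(2,2,6)$ is represented by the three chains $\{2\}$, $\{2\}\subset\{1,2\}$ and $\{2\}\subset\{2,3\}$. Its ratios $z_j/n_j$ are $(2,1,2)$, so (e) selects the first. On the edge joining $(1,3,6)$ to $(1,4,5)$ we have $z=(1,18/5,27/5)$. The ratios are $(1,9/5,9/5)$, and the minimal chain is $\{1\}$. □

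The results of [5] on edge directions and on distinct attributes follow quickly.

**Corollary 1 (Dimensions and Edges).** *For any chain $\mathcal I$, the linear space parallel to $F(\mathcal I)$ is spanned by the vectors $e^j-e^l$ with $j$ and $l$ in a common non-flat block. Hence $\dim F(\mathcal I)$ is the sum of $|B_t|-1$ over the non-flat blocks, and every edge of $P$ is parallel to some $e^j-e^l$.*

**Corollary 2 (Distinct Attributes).** *Suppose that $\theta^1<\dots<\theta^n$. Then each nonempty face has the form $\{x\in P:x(I)=\theta_{(I)}\text{ for all }I\in\mathcal A\}$ for exactly one family $\mathcal A$ of proper nonempty subsets of $[p]$, and this family is a chain. Moreover, $P$ has the same normal fan as the standard permutahedron in $R^p$.*

## 4. Proofs

We begin with the exchange.

**Lemma 1.** *Let $y\in P$ and $I\subseteq[p]$. Then $y(I)\ge\theta_{(I)}$. If the inequality is strict, there are $j\in I$ and $l\notin I$ such that $y+\varepsilon(e^l-e^j)\in P$ for all small $\varepsilon>0$.*

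*Proof.* Write $y$ as a convex combination of vectors $\theta_\pi$ with positive weights. Each $\theta_\pi(I)$ is a sum of $n_I$ attributes, so it is at least $\theta_{(I)}$, the sum of the $n_I$ smallest. Hence $y(I)\ge\theta_{(I)}$.

If $y(I)>\theta_{(I)}$, then in one of these partitions $\pi$ the parts indexed by $I$ do not hold the $n_I$ smallest attributes. So there are $u\in\pi_j$ and $v\in\pi_l$ with $j\in I$, $l\notin I$ and $\theta^u>\theta^v$. Exchanging $u$ and $v$ adds $(\theta^u-\theta^v)(e^l-e^j)$ to $\theta_\pi$. Now move a little weight from $\pi$ to the new partition. □

*Proof of Theorem 1(a).* Points of $P$ satisfy (2) and, by Lemma 1, also (1). Conversely, let $x$ satisfy (1)–(2), and let $y$ be a point of the compact set $P$ nearest to $x$. Suppose that $d\equiv y-x\ne0$. The coordinates of $d$ sum to zero, so $I\equiv\{j:d_j>0\}$ is proper and nonempty, and

$$y(I)>x(I)\ge\theta_{(I)}.$$

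Lemma 1 gives points $y+\varepsilon(e^l-e^j)\in P$ with $d_j>0\ge d_l$. Their squared distance from $x$ is $\|d\|^2-2\varepsilon(d_j-d_l)+2\varepsilon^2$, which is less than $\|d\|^2$ for small $\varepsilon>0$. This contradicts the choice of $y$, so $x=y\in P$. □

The same exchange finds the faces. The next statement is standard for base polytopes; see, for example, [1].

**Lemma 2.** *The set of minimizers of $c^Tx$ over $P$ is $F(L(c))$. Consequently, the nonempty faces of $P$ are exactly the sets represented by chains.*

*Proof.* Let $y$ be a minimizer and let $I\in L(c)$. Since $c_j>c_l$ whenever $j\in I$ and $l\notin I$, the move in Lemma 1 would lower $c^Ty$. Hence $y(I)=\theta_{(I)}$, and all minimizers lie in $F(L(c))$. On this set $c^Tx$ is constant, because $c$ is constant on each block and (3) fixes the block sums. So all its points are minimizers. The second assertion holds because every chain is a level chain. □

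*Proof of Theorem 1(b).* If $\pi$ is consecutive, then $\{\theta_\pi\}$ is a face by (4) and Lemma 2. Conversely, if $v$ is a vertex, Lemma 2 gives a chain representing $\{v\}$. Extend it to a complete chain, with consecutive partition $\pi$. By (4), $\{\theta_\pi\}\subseteq\{v\}$. □

Two observations about a chain $\mathcal I$ remain. The first is essentially one implication of [5, Lemma 8].

**Lemma 3.** *If $B_t$ is flat, then $x_j=n_ja_t$ for all $x\in F(\mathcal I)$ and $j\in B_t$.*

*Proof.* For $j\in B_t$ we have

$$x_j=x(I_{t-1}\cup\{j\})-x(I_{t-1})\ \ge\ \theta_{(I_{t-1}\cup\{j\})}-\theta_{(I_{t-1})}=n_ja_t.$$

Summed over $B_t$, both sides give $\theta(N_t)$. So each inequality is an equality. □

**Lemma 4.** *Define $z$ by $z_j\equiv n_ja_t$ for $j\in B_t$ and $t=1,\dots,k+1$. Then $z$ is the unique minimizer of $\sum_jx_j^2/n_j$ over $F(\mathcal I)$.*

*Proof.* Choose uniformly at random a partition $\pi$ that fits $\mathcal I$. For $j\in B_t$, each element of $N_t$ falls in $\pi_j$ with probability $n_j/|N_t|$. Thus $z$ is the expectation of $\theta_\pi$, and $z\in F(\mathcal I)$ by convexity. For $x\in F(\mathcal I)$, (3) gives

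$$\sum_j\frac{z_j(x_j-z_j)}{n_j}=\sum_ta_t\,\bigl(x(B_t)-z(B_t)\bigr)=0 .$$

Therefore $\sum_jx_j^2/n_j=\sum_jz_j^2/n_j+\sum_j(x_j-z_j)^2/n_j$. □

*Proof of Theorem 2.* By Lemma 2, every chain represents a nonempty face, and every nonempty face $F$ has a representing chain. Deleting redundant members one at a time, we find within any such chain a minimal chain $\mathcal I$ representing $F$.

We claim that the means of $\mathcal I$ increase strictly. Since the attributes are ordered, $a_t\le a_{t+1}$, and equality forces $\theta^i=a_t$ throughout $N_t\cup N_{t+1}$. In that case $B_t\cup B_{t+1}$ is a flat block of $\mathcal I\setminus\{I_t\}$. By Lemma 3, every $x\in F(\mathcal I\setminus\{I_t\})$ then has $x(B_t)=\theta(N_t)$, and so $x(I_t)=\theta_{(I_t)}$. This contradicts minimality.

By Lemma 4, the minimizer $z$ of $\sum_jx_j^2/n_j$ over $F$ has $z_j/n_j=a_t$ on $B_t$. As $a_1<\dots<a_{k+1}$, it follows that

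$$\mathcal I=L(-z_1/n_1,\dots,-z_p/n_p).$$

The right-hand side depends only on $F$, so $F$ has only one minimal chain. This proves the bijection and (e). It also proves (a), because $\mathcal I$ was found inside an arbitrary representing chain.

(b): Assume (i). Put $c\equiv\sum_{I\in\mathcal I}e^I$, whose set of minimizers is $F$ by Lemma 2. Let $c'$ have $F'$ as its set of minimizers, and scale it so that any two of its coordinates differ by less than 1. The set of minimizers of $c+c'$ is $F\cap F'=F'$, because this intersection is nonempty. So $L(c+c')$ represents $F'$. For $I\in\mathcal I$, $j\in I$ and $l\notin I$ we have $c_j\ge c_l+1$, and hence $c_j+c'_j>c_l+c'_l$. Thus $\mathcal I\subseteq L(c+c')$, which gives (ii).

A chain as in (ii) contains the minimal chain of $F'$ by (a), which gives (iii). Under (iii), $F'$ is represented by a chain containing $\mathcal I$, which gives (i).

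(c): If $\pi$ is consecutive and consistent with $\mathcal I$, then the vertex $\theta_\pi$ lies in $F$ by (4). Conversely, let $v\in F$ be a vertex. By (b), some chain containing $\mathcal I$ represents $\{v\}$. Extend it to a complete chain. The corresponding consecutive partition $\pi$ is consistent with $\mathcal I$, and $\theta_\pi=v$ by (4). Finally, a face is the convex hull of the vertices it contains.

(d): The faces $F(\{I_1,\dots,I_s\})$, for $s=0,\dots,k$, decrease from $P$ to $F$. Each step is strict, since otherwise some $I_s$ could be deleted from $\mathcal I$. So the dimension drops $k$ times. □

*Proof of Corollary 1.* On $F(\mathcal I)$ the block sums are fixed and, by Lemma 3, so are the coordinates in flat blocks. Hence the difference of any two points of $F(\mathcal I)$ lies in the stated span.

Conversely, let $j\ne l$ belong to a non-flat block $B_t$. Choose a partition fitting $\mathcal I$ that has the first element of $N_t$ in $\pi_j$ and the last in $\pi_l$. Exchanging these two elements gives another fitting partition, and the two vectors differ by a nonzero multiple of $e^j-e^l$. The assertions on dimensions and edges follow. □

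*Proof of Corollary 2.* The means of every chain now increase strictly. By Lemma 4, every chain representing a face $F$ therefore equals $L(-z_1/n_1,\dots,-z_p/n_p)$. So $F$ has a single representing chain $\mathcal I$, and all chains are minimal.

Suppose that a family $\mathcal A$ describes $F$, and let $I\in\mathcal A$. Then $F\subseteq F(\{I\})$, so $I\in\mathcal I$ by Theorem 2(b). Thus $\mathcal A$ is a chain representing $F$, and $\mathcal A=\mathcal I$.

By Lemma 2, two vectors $c$ and $c'$ now have the same minimizers over $P$ if and only if $L(c)=L(c')$. Hence the normal fan depends only on $p$. The standard permutahedron is the case in which every $n_j=1$ and $\theta^i=i$. □
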